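# Sharp Growth Laws for the Eigenvalues of a SIMPLER Preconditioned Oseen Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to constant factors, the modulus of every eigenvalue of the SIMPLER preconditioned matrix for several standard discretizations of the Stokes and Oseen equations. The setting is a class of stable schemes on quasi-uniform meshes of a Lipschitz polyhedron in dimension $d=2,3$, with no-slip conditions and fixed viscosity and wind. Apart from unit eigenvalues that are always present, the $j$-th largest modulus lies between constant multiples of $1+h^{-1}j^{-1/(d-1)}$ and $h^{-2}j^{-2/d}$. A local patch test gives the first order for all $j$. A local obstruction to the test gives the second, which is also the order for SIMPLE. The uniform staggered grid follows the first law. The $P_2$–$P_1$ and $Q_2$–$Q_1$ Taylor–Hood elements follow the second.

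**Key words.** SIMPLER preconditioner, least-squares commutator, eigenvalue distribution, Oseen equations, patch test.

**AMS subject classification.** 65F08, 65N22

## 1 Introduction.

This paper studies the eigenvalues that result when the SIMPLER preconditioner is applied to

$$
A\begin{pmatrix}u\\p\end{pmatrix}=\begin{pmatrix}b_1\\b_2\end{pmatrix},\qquad A=\begin{pmatrix}Q&G\\G^T&O\end{pmatrix}.\tag{1.1}
$$

Here $Q\in\mathbb R^{n\times n}$ is a discrete convection–diffusion operator and $G\in\mathbb R^{n\times m}$ is a discrete gradient of rank $m$. The preconditioner depends on a diagonal matrix $D$. SIMPLER uses $D=\operatorname{diag}(Q)$, and the variant MSIMPLER [14] uses the diagonal of the velocity mass matrix.

Li and Vuik [11, Proposition 3.1] showed that the preconditioned matrix $\widetilde A$ has $2m$ eigenvalues equal to 1, and described the others by an eigenvalue problem of order $n-m$. They observed clustering in experiments and suggested deriving practical bounds for the Stokes equations. Their proposition does not give the size of the remaining eigenvalues.

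SIMPLER is closely related to the BFBt, or least-squares commutator (LSC), preconditioner [4, 5]; see [14]. For BFBt, Elman [4] proved the lower bound 1 in the symmetric case and gave a partial analysis of the mesh dependence seen in experiments. Greif [8] recently extended the algebraic analysis, including multiplicities. Elman and Tuminaro [7] studied the role of the boundary. Rudi, Stadler and Ghattas [13] analyzed a continuous free-slip version and observed that the weight $\operatorname{diag}(Q)$ deteriorates for elements of high order. The general bounds known to us for discrete no-slip problems concern the extreme eigenvalues and allow growth like $h^{-2}$; see [6, 12].

We obtain matching upper and lower bounds for all eigenvalues. Remove $n$ unit eigenvalues of $\widetilde A$ and order the others by $|\lambda_1|\ge\dots\ge|\lambda_m|$. For no-slip Oseen problems with fixed coefficients on quasi-uniform meshes, under the assumptions (H1)–(H4) of Section 3, Theorem 3.1 states that

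$$
1+h^{-1}j^{-1/(d-1)}\ \lesssim\ |\lambda_j|\ \lesssim\ h^{-2}j^{-2/d},\qquad 1\le j\le m.\tag{1.2}
$$

It also gives a local condition under which the left side is the exact order for every $j$ (the *surface law*), and one under which the right side is (the *volume law*). For periodic schemes whose velocity components share their nodes and weights, exactly one of these conditions holds. The domain need not be convex, and the convection need not be small. Section 4 treats the following cases.

| Discretization | $D$ | Law | Spectral radius |
|---|---|---|---|
| uniform staggered grid | $\operatorname{diag}(Q)$ | surface | $\asymp h^{-1}$ |
| $Q_2$–$Q_1$, uniform grid | $\operatorname{diag}(Q)$ | volume | $\asymp h^{-2}$ |
| $Q_2$–$Q_1$, uniform grid | mass diagonal | surface | $\asymp h^{-1}$ |
| $P_2$–$P_1$ | either choice | volume | $\asymp h^{-2}$ |

For $P_2$–$P_1$ we show further that no positive diagonal $D$ improves on the volume law.

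We write $a\lesssim b$ if $a\le Cb$ with $C$ independent of the mesh size $h$ and the index $j$, and $a\asymp b$ if also $b\lesssim a$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|_{S_4}$ is the $\ell^4$ norm of the singular values. The $L^2(\Omega)$ inner product and norm are $(\cdot,\cdot)$ and $\|\cdot\|$. Further, $\|\cdot\|_\omega$ is the norm of $L^2(\omega)$, and $|v|_1=\|\nabla v\|$.

## 2 Reduction of the spectrum to a symmetric pressure problem.

### 2.1 The unit eigenvalue.

Let $A$, $Q$, $D$ and $L:=G^TD^{-1}G$ be nonsingular. As in [11], $\widetilde A=AP^{-1}$, where

$$
I-P^{-1}A=(I-B_RM_R^{-1}A)(I-M_L^{-1}B_LA),\tag{2.1}
$$

$$
B_R=\begin{pmatrix}I&-D^{-1}G\\O&I\end{pmatrix},\quad B_L=B_R^T,\quad
M_R=\begin{pmatrix}Q&O\\G^T&-L\end{pmatrix},\quad
M_L=\begin{pmatrix}Q&G\\O&-L\end{pmatrix}.
$$

Put $J=I-D^{-1}Q$ and $\Pi=I-D^{-1}GL^{-1}G^T$. The matrix $\Pi$ is a projector onto $\ker G^T$. The first factor in (2.1) has a zero first block column, and the second factor has the second block row $(L^{-1}G^TJ,\ O)$. Hence $I-P^{-1}A=\Phi\Psi$ with

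$$
\Phi=\begin{pmatrix}-\Pi Q^{-1}G\\ I-L^{-1}G^TQ^{-1}G\end{pmatrix},\qquad
\Psi=\begin{pmatrix}L^{-1}G^TJ&O\end{pmatrix}.
$$

Since $G^T\Pi=O$, we have $\Psi\Phi=L^{-1}G^TD^{-1}Q\Pi Q^{-1}G=I-T$, where

$$
T=L^{-1}(G^TD^{-1}QD^{-1}G)L^{-1}(G^TQ^{-1}G).\tag{2.2}
$$

In particular, $\operatorname{rank}(T-I)\le\operatorname{rank}\Pi=n-m$.

If $J$ is nonsingular, then $\Psi$ is surjective. Moreover, $\Phi p=0$ implies $Q^{-1}Gp=D^{-1}Gp$, that is, $JQ^{-1}Gp=0$. So $\Phi$ is injective. Comparing $\Phi\Psi$ with $\Psi\Phi$ gives the following.

**Proposition 2.1.** *We have $\det(\lambda I-\widetilde A)=(\lambda-1)^n\det(\lambda I-T)$, and the eigenvalue 1 of $\widetilde A$ has algebraic multiplicity at least $\max(n,2m)$. If $J$ is nonsingular, then*

$$\operatorname{rank}(\widetilde A-I)^{k+1}=\operatorname{rank}(T-I)^k,\qquad k\ge0,$$

*so the geometric multiplicity is exactly $n$.*

**Remark 2.1.** The matrix $T$ is the LSC preconditioned Schur complement with weight $D$, and the bound on $\operatorname{rank}(T-I)$ is in [8] for $D=I$. Multiplying $D$ by a scalar does not change $T$. For SIMPLE, the corresponding matrix is $T_S=L^{-1}G^TQ^{-1}G$ [11, Remark 2.2].

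### 2.2 The skew-symmetric part.

Now let $D$ and $H=(Q+Q^T)/2$ be positive definite. Write

$$Q=H^{1/2}(I+K)H^{1/2},\qquad K^T=-K,\qquad \kappa=\|K\|_{S_4}.$$

Let $\lambda_j$ be the eigenvalues of $T$ in order of decreasing modulus. Let $\lambda_1^0\ge\dots\ge\lambda_m^0$ be the eigenvalues obtained when $Q$ is replaced by $H$ and $D$ is kept.

With $Y_1=H^{1/2}D^{-1}GL^{-1}$ and $Y_2=H^{-1/2}G$,

$$T=Y_1^T(I+K)Y_1\;Y_2^T(I+K)^{-1}Y_2.$$

A change of pressure basis acts on $T$ by similarity. We choose the basis so that $Y_2^TY_2=I$ and $Y_1^TY_1=\Lambda=\operatorname{diag}(\lambda_j^0)$. Then

$$
T=A_1A_2^{-1},\qquad A_1=\Lambda^{1/2}(I+K_1)\Lambda^{1/2},\qquad A_2=I+K_2,\tag{2.3}
$$

where $K_1$ is skew-symmetric and $\|K_1\|_{S_4}\le\kappa$. To find $K_2$, complete $Y_2$ to an orthogonal matrix and partition $K$ in that basis. Block inversion gives

$$K_2=K_{11}+K_{21}^T(I+K_{22})^{-1}K_{21}.$$

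Thus $K_2+K_2^T$ is positive semidefinite and $\|K_2\|_{S_4}\le\kappa+\kappa^2$. Every eigenvalue of $T$ is a quotient $x^*A_1x/x^*A_2x$, so

$$
\frac{\lambda_m^0}{1+\kappa+\kappa^2}\le|\lambda_j|\le(1+\kappa)\lambda_1^0.\tag{2.4}
$$

To compare individual eigenvalues, fix $t>0$ and set

$$W=(\Lambda+tI)^{-1/2},\quad Z_0=W(\Lambda-tI)W,\quad E_1=W\Lambda^{1/2}K_1\Lambda^{1/2}W,\quad E_2=tWK_2W.$$

The symmetric part of $I+E_1+E_2=W(A_1+tA_2)W$ is at least $I$, so the inverse of this matrix has spectral norm at most 1. The matrix

$$Z=(I+E_1+E_2)^{-1}(Z_0+E_1-E_2)$$

has the eigenvalues $(\lambda_j-t)/(\lambda_j+t)$, whose real parts have the sign of $|\lambda_j|-t$. From

$$Z-Z_0=(I+E_1+E_2)^{-1}\bigl(E_1(I-Z_0)-E_2(I+Z_0)\bigr)$$

we get $\|Z-Z_0\|_{S_4}\le\gamma:=2\kappa(2+\kappa)$.

Pass to a unitary basis in which $Z=\Delta+U$, with $\Delta$ diagonal and $U$ strictly upper triangular. Write $U=U_1+iU_2$ with $U_1,U_2$ Hermitian. The matrix $U_2$ is the off-diagonal part of $(Z-Z^*)/(2i)$, and $Z_0$ is Hermitian. Hence $\|U_2\|_{S_4}\le2\gamma$. The real part of the identity $\operatorname{tr}U^4=0$ gives

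$$\operatorname{tr}U_1^4+\operatorname{tr}U_2^4=4\operatorname{tr}(U_1^2U_2^2)+2\operatorname{tr}(U_1U_2U_1U_2)\le6\|U_1\|_{S_4}^2\|U_2\|_{S_4}^2.$$

Therefore $\|U_1\|_{S_4}\le5\gamma$ and $\|\operatorname{Re}\Delta-Z_0\|_{S_4}\le6\gamma$.

For $\theta>1$, put $s=(\theta-1)/(\theta+1)$. The Hermitian matrix $\operatorname{Re}\Delta-Z_0$ has at most $N=\lfloor(6\gamma/s)^4\rfloor$ eigenvalues of modulus at least $s$. We apply the min–max principle twice.

- If $t=\lambda_{j+N}^0/\theta$, then $Z_0$ has at least $j+N$ eigenvalues $\ge s$. So $\operatorname{Re}\Delta$ has at least $j$ positive entries.
- If $t=\theta\lambda_j^0$, then $Z_0$ has at least $m-j+1$ eigenvalues $\le-s$. So $\operatorname{Re}\Delta$ has at least $m-j+1-N$ negative entries.

The SIMPLE matrix $T_S$ also has the form (2.3), with $K_1=O$ and its own $\Lambda$. We have proved:

**Proposition 2.2.** *Let $D$ and $H$ be positive definite, let $\theta>1$, and let*

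$$N=\Bigl\lfloor\Bigl(12\kappa(2+\kappa)\frac{\theta+1}{\theta-1}\Bigr)^4\Bigr\rfloor.$$

*Then (2.4) holds, and*

$$|\lambda_j|>\theta^{-1}\lambda_{j+N}^0,\qquad|\lambda_{j+N}|<\theta\lambda_j^0,\qquad1\le j\le m-N.$$

*The same statements hold with $T_S$ in place of $T$.*

**Remark 2.2.** The shift $N$ depends only on $\kappa$ and $\theta$. The estimate for $U_1$ is the $S_4$ case of Macaev's theorem. Its use with the Schur form in eigenvalue perturbation follows Gil' and Hansmann, who extended an argument of Kahan; see [9].

## 3 Two laws for the spectrum of $\widetilde A$.

### 3.1 Assumptions and the patch test.

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz polyhedron with connected boundary. Put $\rho(x)=\operatorname{dist}(x,\partial\Omega)$ and $\Omega_t=\{x\in\Omega:\rho(x)<t\}$. Balls $B(x,t)$ are intersected with $\Omega$. We use the standard inequalities

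$$
\|w\|_{\Omega_t}^2\lesssim t\|w\|_{\partial\Omega}^2+t^2|w|_1^2,\qquad
\|w\|_{\partial\Omega}^2\lesssim\|w\|\,\|w\|_{H^1(\Omega)}.\tag{3.1}
$$

The mesh size $h$ is sufficiently small throughout. Coefficient vectors are identified with functions as follows.

**(H1)** The velocity space $V_h\subset H_0^1(\Omega)^d$ and the pressure space $X_h\subset H^1(\Omega)$ consist of piecewise polynomials of bounded degree on a shape-regular, quasi-uniform mesh of simplices or cubes. The pressure and each velocity component have a nodal basis. The basis functions are uniformly bounded and are supported within distance $Ch$ of their nodes. The pressure basis sums to 1 on $\Omega$, and the basis of each velocity component sums to 1 outside $\Omega_{Ch}$.

The velocity unknowns are $v_i=v(x_i)\cdot\tau_i$, where $x_i$ is a node and $\tau_i\in\{e_1,\dots,e_d\}$. Assumption (H1) gives $n\asymp m\asymp h^{-d}$, the equivalence $\|v\|^2\asymp h^d\sum v_i^2$, and local inverse inequalities. Let $I_h$ be the quasi-interpolant whose value at a node $y$ is the mean over $B(y,h)$. It satisfies

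$$
\|w-I_hw\|+h|I_hw|_1\lesssim h|w|_1\tag{3.2}
$$

for velocities $w\in H_0^1(\Omega)^d$ and for pressures $w\in H^1(\Omega)$.

**(H2)** For $v,w\in V_h$,

$$v^TQv\asymp|v|_1^2,\qquad|w^T(Q-Q^T)v|\lesssim\|w\|\,|v|_1.$$

**(H3)** For $v\in V_h$ and $q\in X_h$, the form $b(v,q)=v^TGq$ satisfies

$$
|b(v,q)-(v,\nabla q)|\lesssim h|v|_1|q|_1.\tag{3.3}
$$

Moreover, for every $i$ and every $x\in\Omega$,

$$
h^{-d}(Gq)_i^2\lesssim\|\nabla q\|_{B(x_i,Ch)}^2,\qquad
\|\nabla q\|_{B(x,h)}^2\lesssim h^{-d}\sum_{x_i\in B(x,Ch)}(Gq)_i^2.\tag{3.4}
$$

**(H4)** $D_{ii}\asymp h^{d-2}$.

By (3.4), the kernel of $G$ on $X_h$ consists of the constants. In matrix formulas pressures are taken modulo constants, so $m=\dim X_h-1$. Assumption (H4) holds for $\operatorname{diag}(Q)$ and for $h^{-2}$ times the mass diagonal.

Define

$$(v,w)_h=h^2v^TDw,\qquad\nabla_hq=h^{-2}D^{-1}Gq\in V_h.$$

Then $(v,v)_h\asymp\|v\|^2$, $(v,\nabla_hq)_h=b(v,q)$ and $\|\nabla_hq\|\asymp|q|_1$.

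The patch test asks whether $\nabla_h$ can produce locally constant vector fields. The name is borrowed from the theory of nonconforming elements.

**(P)** There are a fixed positive Lipschitz function $a$ on $\overline\Omega$ and pressures $q^1,\dots,q^d\in X_h$ such that $|q^k(x)-e_k\cdot x|\lesssim h$ on $\Omega$ and

$$(\nabla_hq^k)_i=a(x_i)\,e_k\cdot\tau_i+O(h)\qquad\text{whenever }\rho(x_i)\ge Ch.$$

To state the obstruction, define the moment $\mathfrak m(v)=h^{2-d}\sum_iD_{ii}v_i\tau_i\in\mathbb R^d$. For a vector $e$ and a velocity node $x$, let $e^x\in V_h$ have the coefficient $e\cdot\tau_i$ if $x_i=x$, and 0 otherwise.

**(F)** There are a fixed cube $\omega\Subset\Omega$ and a fixed unit vector $e$ with the following property. For every velocity node $x\in\omega$ there is $z\in\ker G^T$, with uniformly bounded coefficients that vanish outside $B(x,Ch)$, such that $\mathfrak m(z)=\mathfrak m(e^x)+O(h)$.

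Sections 3.2–3.5 estimate the eigenvalues $\lambda_j^0$ of the symmetric problem. Section 3.6 restores the convection.

### 3.2 A Rayleigh quotient and the general upper bound.

Put $S=G^TH^{-1}G$. For $q\in X_h$ with mean zero,

$$
(q^TSq)^{1/2}\asymp\sup_{v\in V_h}\frac{b(v,q)}{|v|_1}\asymp\|q\|.\tag{3.5}
$$

The upper bound follows from (3.3), integration by parts and the inverse inequality. The lower bound is Verfürth's argument [16]. Take $w\in H_0^1(\Omega)^d$ with $\operatorname{div}w=-q$ and $|w|_1\lesssim\|q\|$. The choice $v=I_hw$ bounds the supremum below by $c\|q\|-Ch|q|_1$. The choice $v=Gq$ bounds it below by $ch|q|_1$. Together these give (3.5).

By (2.2), the $\lambda_j^0$ are the eigenvalues of the pencil $(G^TD^{-1}HD^{-1}G,\ LS^{-1}L)$. Equivalently, they are the min–max values of

$$
\frac{g^THg}{u^THu},\qquad g\in\mathcal G:=\operatorname{range}(D^{-1}G),\qquad u=u(g):=H^{-1}GS^{-1}G^Tg.\tag{3.6}
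$$

The vector $u(g)$ is an $H$-orthogonal projection of $g$, and $G^Tu(g)=G^Tg$. In particular $\lambda_j^0\ge1$, as in [4].

Define $\operatorname{div}_hg\in X_h$ by $(\operatorname{div}_hg,r)=-b(g,r)$ for all $r\in X_h$. By (3.5),

$$u^THu=\sup_r\frac{b(g,r)^2}{r^TSr}\asymp\|\operatorname{div}_hg\|^2.$$

Consequently

$$
\lambda_j^0\asymp\max_{\substack{\mathcal U\subset\mathcal G\\\dim\mathcal U=j}}\ \min_{0\ne g\in\mathcal U}\frac{|g|_1^2}{\|\operatorname{div}_hg\|^2}.\tag{3.7}
$$

This formula holds for every positive diagonal $D$, with constants independent of $D$.

Let $\mathcal L=-\operatorname{div}_h\nabla_h$. This operator is selfadjoint on $X_h$, and $(\mathcal Lq,q)\asymp|q|_1^2$. Its positive eigenvalues $\mu_1\le\dots\le\mu_m$ satisfy

$$
\mu_j\asymp j^{2/d}.\tag{3.8}
$$

The lower bound follows by comparison with the Neumann Laplacian. For the upper bound, apply $I_h$ to $j+1$ separated bump functions of width comparable to $j^{-1/d}$. This works when $j^{-1/d}\ge Ch$, and otherwise the inverse inequality suffices.

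For $g=\nabla_hq$ we have $|g|_1^2\lesssim h^{-2}(\mathcal Lq,q)$ and $\|\operatorname{div}_hg\|=\|\mathcal Lq\|$. So (3.7) and (3.8) give

$$
\lambda_j^0\lesssim h^{-2}j^{-2/d}.\tag{3.9}
$$

Also $q^TLq=h^2(\mathcal Lq,q)$. By (3.5) and (3.8), the $j$-th largest eigenvalue $\sigma_j^0$ of $L^{-1}S$ satisfies

$$
\sigma_j^0\asymp h^{-2}j^{-2/d}.\tag{3.10}
$$

Both lower bounds below use a smoothing operator. For $p\in H^1(\Omega)$ and $t\ge h$, let $\mathcal S_tp$ be the spectral projection of $I_hp$ onto the eigenvalues of $\mathcal L$ in $[0,t^{-2}]$. By (3.2) and the spectral theorem, $q=\mathcal S_tp$ satisfies

$$
t^{-1}\|p-q\|+|q|_1+t\|\mathcal Lq\|\lesssim|p|_1.\tag{3.11}
$$

### 3.3 The general lower bound.

Choose coordinates $(x',x_d)$ and a $(d-1)$-dimensional cube $\Gamma$ of side $\ell$ in a face of $\Omega$, with $\Gamma\times(0,\ell)\subset\Omega$. The cube $\Gamma$ contains $j$ disjoint subcubes of side $\delta\asymp j^{-1/(d-1)}$, with corners $y_1,\dots,y_j$.

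Fix a smooth function $\eta$ with compact support in $(0,1)^{d-1}\times[0,1)$ whose trace on $x_d=0$ is nonzero and has mean zero. For $c\in\mathbb R^j$, put

$$
p(x)=\sum_{l=1}^jc_l\,\eta\bigl((x-y_l)/\delta\bigr).\tag{3.12}
$$

Scaling gives $\|p\|_\Gamma^2\asymp\delta|p|_1^2$.

Let $\varepsilon\in(0,1)$ and suppose that $\varepsilon\delta\ge h$. Put $q=\mathcal S_{\varepsilon\delta}p$ and $g=\nabla_hq$. By (3.1) and (3.11),

$$\|p-q\|_\Gamma^2\le C\varepsilon\|p\|_\Gamma^2,$$

with $C$ independent of $\varepsilon$. Fix $\varepsilon$ so that $C\varepsilon\le1/4$. Since $p$ has mean zero on each subcube, Poincaré's inequality gives

$$\tfrac12\|p\|_\Gamma^2\le\int_\Gamma pq\lesssim\delta\|p\|_\Gamma\|\nabla'q\|_\Gamma,$$

where $\nabla'$ is the tangential gradient. Thus $\|\nabla'q\|_\Gamma^2\gtrsim\delta^{-1}|p|_1^2$.

On the other hand, $g$ vanishes on $\partial\Omega$. The inverse trace inequality, (3.4) and (3.1) yield

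$$h\|\nabla'q\|_\Gamma^2\lesssim\|\nabla q\|_{\Omega_{Ch}}^2\lesssim\|g\|_{\Omega_{C'h}}^2\lesssim h^2|g|_1^2.$$

Using (3.11) again, we obtain

$$|g|_1^2\gtrsim(h\delta)^{-1}|p|_1^2\gtrsim(\delta/h)\|\mathcal Lq\|^2.$$

The first inequality shows that the linear map $c\mapsto g$ is injective. Hence (3.7) gives $\lambda_j^0\gtrsim\delta/h$. If $\varepsilon\delta<h$, this bound follows from $\lambda_j^0\ge1$. Therefore

$$
\lambda_j^0\gtrsim1+h^{-1}j^{-1/(d-1)},\qquad1\le j\le m.\tag{3.13}
$$

### 3.4 The lower bound under (F).

Let $g=\nabla_hq$, let $x$ and $z$ be as in (F), and put $w=e^x-z$. Since $(g,z)_h=b(z,q)=0$,

$$(g,e^x)_h=h^d\,\bar g\cdot\mathfrak m(w)+h^2\sum_iD_{ii}w_i\,(g(x_i)-\bar g)\cdot\tau_i.$$

Here $\bar g$ is the mean of $g$ on a ball $B_x=B(x,C'h)$ containing the support of $w$. The inverse and Poincaré inequalities give $|g(x_i)-\bar g|\lesssim h^{1-d/2}\|\nabla g\|_{B_x}$. Also $|\bar g|\lesssim h^{-d/2}\|g\|_{B_x}$ and $|\mathfrak m(w)|\lesssim h$. Hence

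$$
|(g,e^x)_h|\lesssim h^{1+d/2}\|g\|_{H^1(B_x)}.\tag{3.14}
$$

Now define $p$ by (3.12) with a nonzero $\eta\in C_c^\infty((0,1)^d)$ and $j$ disjoint subcubes of $\omega$ of side $\delta\asymp j^{-1/d}$. Suppose again that $\varepsilon\delta\ge h$, with a new $\varepsilon\in(0,1)$, and take $q=\mathcal S_{\varepsilon\delta}p$.

Put $\psi=\partial_ep$, and let $v=\sum_x\psi(x)e^x$ be the nodal interpolant of $\psi e$. Scaling and (H1) give

$$\|\psi\|\asymp|p|_1,\qquad
\Bigl(h^d\sum_x\psi(x)^2\Bigr)^{1/2}+\delta|\psi|_1+\delta|v|_1+\frac\delta h\|v-\psi e\|\lesssim|p|_1.$$

By (3.3), integration by parts and (3.11),

$$b(v,q)=\|\psi\|^2+(\partial_e\psi,p-q)+O(\varepsilon)|p|_1^2=\|\psi\|^2+O(\varepsilon)|p|_1^2.$$

Fix $\varepsilon$ so small that $b(v,q)\gtrsim|p|_1^2$. The balls $B_x$ have bounded overlap, so (3.14) and the Cauchy–Schwarz inequality give

$$b(v,q)=\sum_x\psi(x)(g,e^x)_h\lesssim h|p|_1|g|_1.$$

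Thus $h|g|_1\gtrsim|p|_1\gtrsim\delta\|\mathcal Lq\|$. As before, $c\mapsto g$ is injective, and (3.7) gives $\lambda_j^0\gtrsim(\delta/h)^2$. The case $\varepsilon\delta<h$ follows from $\lambda_j^0\ge1$. So (F) implies

$$
\lambda_j^0\gtrsim h^{-2}j^{-2/d},\qquad1\le j\le m.\tag{3.15}
$$

### 3.5 The upper bound under (P).

We use the following known estimate for Lipschitz domains. If $\chi\in H^1(\Omega)$ is harmonic and its weak normal derivative lies in $L^2(\partial\Omega)$, then

$$
\|(\nabla\chi)^*\|_{\partial\Omega}^2+\int_\Omega\rho\,|\nabla^2\chi|^2\lesssim\|\partial_n\chi\|_{\partial\Omega}^2.\tag{3.16}
$$

The star denotes the nontangential maximal function. The bound for the first term is due to Jerison and Kenig [10]; see also [15]. The second term is bounded by the first by Dahlberg's area integral inequality [3]. Integration along segments transversal to the boundary also gives $\|\nabla\chi\|_{\Omega_t}^2\lesssim t\|(\nabla\chi)^*\|_{\partial\Omega}^2$ for small $t$.

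*Step 1: a continuous potential.* Let $g\in\mathcal G$ and let $u=u(g)$ be as in (3.6). Let $\phi\in H^1(\Omega)$ be the solution with mean zero of

$$
(a\nabla\phi,\nabla r)=(u,\nabla r)\qquad\text{for all }r\in H^1(\Omega).\tag{3.17}
$$

Then $\partial_n\phi=0$ and $\Delta\phi=f:=(\operatorname{div}u-\nabla a\cdot\nabla\phi)/a$, with $|\phi|_1+\|f\|\lesssim|u|_1$.

Let $\phi_0$ be the Newtonian potential of $f$ extended by zero, so that $\Delta\phi_0=f$. It depends linearly on $g$, and $\|\phi_0\|_{H^2(\Omega)}\lesssim|u|_1$. Put

$$\mathcal E^2=|u|_1^2+h^{-1}\|\nabla\phi_0\|_{\partial\Omega}^2.$$

Apply (3.1) to $\nabla\phi_0$ and (3.16) to $\chi=\phi-\phi_0$. For each fixed $C$ this gives

$$
h^{-1}\|\nabla\phi\|_{\Omega_{Ch}}+\|\nabla\phi\|_{H^1(\Omega\setminus\overline{\Omega_h})}\lesssim\mathcal E.\tag{3.18}
$$

*Step 2: a discrete gradient close to $a\nabla\phi$.* Define $R_h\phi\in X_h$ by the nodal values

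$$(R_h\phi)(y)=\langle\phi\rangle_y+\sum_{k=1}^d\langle\partial_k\phi\rangle_y\,\bigl(q^k(y)-e_k\cdot y\bigr),$$

where $\langle\cdot\rangle_y$ is the mean over $B(y,h)$. The operator $R_h$ preserves constants. Away from the boundary it maps $\xi\cdot x$ to $\sum_k\xi_kq^k$. Poincaré's inequality, (P) and (3.4) imply

$$
|(\nabla_hR_h\zeta)_i|\lesssim h^{-d/2}\|\nabla\zeta\|_{B(x_i,Ch)},\qquad\zeta\in H^1(\Omega).\tag{3.19}
$$

Put $w=\nabla_hR_h\phi$. For a mesh cell $\Theta$, choose $x_\Theta\in\Theta$ and a ball $B_\Theta=B(x_\Theta,C_1h)$. We take $C_1$ so large that $B_\Theta$ contains $\Theta$ and the balls in (3.19) for all basis functions that meet $\Theta$.

First let $\rho(x_\Theta)\ge C_2h$, with $C_2$ sufficiently large. Let $\xi$ be the mean of $\nabla\phi$ on $B_\Theta$. Apply (3.19) to $\zeta=\phi-\xi\cdot x$, and apply (P) to the linear part. For each basis function that meets $\Theta$ we get

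$$|w_i-a(x_\Theta)\,\xi\cdot\tau_i|\lesssim h^{-d/2}\|\nabla\phi-\xi\|_{B_\Theta}+h|\xi|\lesssim h^{1-d/2}\|\nabla\phi\|_{H^1(B_\Theta)}.$$

The basis of each component sums to 1 on $\Theta$, so

$$\|w-a\nabla\phi\|_\Theta+h\|\nabla w\|_\Theta\lesssim h\|\nabla\phi\|_{H^1(B_\Theta)}.$$

On the remaining cells, (3.19) bounds the left side by $C\|\nabla\phi\|_{B_\Theta}$. Summing the squares and using (3.18), we find

$$
\|w-a\nabla\phi\|+h|w|_1\lesssim h\mathcal E.\tag{3.20}
$$

*Step 3: comparison with $g$.* Write $g-w=\nabla_hr$ with $r\in X_h$. We use, in order, $G^Tg=G^Tu$, (3.3), (3.17) and (3.20):

$$
\|g-w\|^2\asymp b(u-w,r)=(a\nabla\phi-w,\nabla r)+O\bigl(h|u-w|_1|r|_1\bigr)\lesssim h\mathcal E|r|_1.
$$

Since $|r|_1\asymp\|g-w\|$, it follows that $\|g-w\|\lesssim h\mathcal E$. The inverse inequality and (3.20) now give

$$
|g|_1^2\lesssim|u|_1^2+h^{-1}\|\nabla\phi_0\|_{\partial\Omega}^2.\tag{3.21}
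$$

*Step 4: counting.* Let $\delta=j^{-1/(d-1)}$. For $j$ above a fixed threshold, divide $\partial\Omega$ into at most $(j-1)/d$ shape-regular pieces of diameter comparable to $\delta$. Require $\nabla\phi_0$ to have mean zero on each piece. This imposes at most $j-1$ linear conditions on $g$. The scaled trace and Poincaré inequalities then give

$$\|\nabla\phi_0\|_{\partial\Omega}^2\lesssim\delta\|\phi_0\|_{H^2(\Omega)}^2\lesssim\delta|u|_1^2.$$

For $j$ below the threshold, the trace theorem gives this bound without any conditions. By (3.21), the quotient (3.6) is at most $C(1+\delta/h)$ on a subspace of codimension at most $j-1$. So (P) implies

$$
\lambda_j^0\lesssim1+h^{-1}j^{-1/(d-1)},\qquad1\le j\le m.\tag{3.22}
$$

### 3.6 The eigenvalues of the Oseen problem.

By (H2), $|Ky|\lesssim\|w\|$ for $w=H^{-1/2}y$. If $w$ is orthogonal to the first $j-1$ eigenfunctions of the vector Dirichlet Laplacian, then $\|w\|\lesssim j^{-1/d}|w|_1\lesssim j^{-1/d}|y|$. So the $j$-th singular value of $K$ is $O(j^{-1/d})$. Since $d\le3$,

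$$\kappa^4\lesssim\sum_{j\ge1}j^{-4/d}<\infty.$$

Proposition 2.2 with $\theta=2$ therefore gives

$$
\lambda_{\min(j+N,m)}^0\lesssim|\lambda_j|\lesssim\lambda_{\max(j-N,1)}^0,\tag{3.23}
$$

where $N$ and the constants are bounded independently of $h$ and $D$. The same holds for SIMPLE. A bounded shift of $j$ changes the expressions in (3.9), (3.10), (3.13), (3.15) and (3.22) by bounded factors. Together with Proposition 2.1, this proves the main result.

**Theorem 3.1.** *Let $\Omega$ be as in Section 3.1, assume (H1)–(H4), and let $h$ be sufficiently small. The spectrum of $\widetilde A$ consists of $n$ eigenvalues equal to 1 and of $\lambda_1,\dots,\lambda_m$, ordered by decreasing modulus. The following statements hold uniformly in $h$ and $1\le j\le m$.*

1. *In all cases, $\;1+h^{-1}j^{-1/(d-1)}\lesssim|\lambda_j|\lesssim h^{-2}j^{-2/d}$.*
2. *If (P) holds, then $\;|\lambda_j|\asymp1+h^{-1}j^{-1/(d-1)}$.*
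3. *If (F) holds, then $\;|\lambda_j|\asymp h^{-2}j^{-2/d}$.*
4. *In all cases, the eigenvalues $\sigma_j$ of the SIMPLE matrix $T_S$, ordered in the same way, satisfy $\;|\sigma_j|\asymp h^{-2}j^{-2/d}$.*

**Remark 3.1.** The theorem quantifies the clustering observed in [11]. Let $\mathcal N(t)$ count the eigenvalues of $\widetilde A$ with modulus greater than $t$. For suitable constants $c,C>0$,

$$\mathcal N(t)\asymp(ht)^{1-d}\quad\text{under (P), for }C\le t\le ch^{-1},$$

$$\mathcal N(t)\asymp m\,t^{-d/2}\quad\text{under (F), for }C\le t\le ch^{-2}.$$

Under (P), the fraction of eigenvalues outside a sufficiently large fixed disc tends to zero. Under (F), a positive fraction stays outside every fixed disc. In neither case is the spectrum bounded as $h\to0$.

**Remark 3.2.** Boundary outliers of a similar kind are known when the clamped biharmonic operator is preconditioned by a squared Laplacian [2].

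### 3.7 Periodic schemes.

Call a scheme satisfying (H1)–(H4) *periodic* if, outside $\Omega_{Ch}$, it has the following form.

- The mesh and bases are the $h$-dilates of a fixed $\mathbb Z^d$-periodic pattern.
- The rows of $G$ are those of $h^{d-1}\widehat G$, for a fixed periodic matrix $\widehat G$.
- $D_{ii}=h^{d-2}(\nu(x_i)\widehat D_i+O(h))$, with fixed positive periodic weights $\widehat D_i$ and a fixed positive Lipschitz function $\nu$ on $\overline\Omega$.

Suppose also that all velocity components have the same nodes and the same weights $\widehat D_i$. There are two cases.

In the first case, some finitely supported $\hat z\in\ker\widehat G^T$ has $e:=\sum_i\widehat D_i\hat z_i\tau_i\ne0$. Normalize $\hat z$ so that $|e|=1$. Given a node $x$, translate $\hat z$ to its period cell and multiply by the weight at $x$. The resulting vector $z$ satisfies (F).

In the second case, each functional $\hat z\mapsto\sum_i\widehat D_i\hat z_i\,e_k\cdot\tau_i$ on finitely supported vectors vanishes on $\ker\widehat G^T$. It therefore factors through $\widehat G^T$. Every linear functional on finitely supported sequences is given by a sequence. Hence there is a pressure $\hat q$ on the infinite mesh with

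$$(\widehat G\hat q)_i=\widehat D_i\,e_k\cdot\tau_i.$$

The right side is periodic. By (3.4), every difference $\hat q(\cdot+e_l)-\hat q$ is constant. So $\hat q(x)-\xi\cdot x$ is periodic for some $\xi\in\mathbb R^d$.

To identify $\xi$, let $q_h$ be the nodal interpolant of $h\hat q(x/h)$. Let $v_h$ be the nodal interpolant of $\eta e_l$, where $\eta\in C_c^\infty(\Omega)$ has integral 1. As $h\to0$,

$$b(v_h,q_h)\to\bar D\,\delta_{kl},\qquad(v_h,\nabla q_h)\to\xi_l,$$

where $\bar D$ is the sum of the weights over the nodes of one period cell. Thus (3.3) gives $\xi=\bar De_k$. The pressures $q^k=q_h/\bar D$ satisfy (P) with $a=1/(\bar D\nu)$.

Finally, (P) and (F) cannot both hold, by Theorem 3.1 with $j=1$. This proves:

**Proposition 3.2.** *A periodic scheme whose velocity components share their nodes and weights satisfies exactly one of (P) and (F). Its eigenvalues therefore follow either the surface law or the volume law.*

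## 4 Examples.

We consider the operator $-\operatorname{div}(\nu\nabla u)+(\beta\cdot\nabla)u$ with no-slip conditions. The viscosity $\nu>0$ and the solenoidal wind $\beta$ are fixed Lipschitz functions on $\overline\Omega$. In Examples 4.1 and 4.2, $\Omega$ is a union of cells of a uniform grid of width $h$.

In the two finite element examples we use the Galerkin method, denote the scalar velocity basis functions by $\varphi$, and assume that each cell has a vertex in the interior of $\Omega$. Then (H1), (H2), (3.3) and the first inequality of (3.4) are immediate.

**Example 4.1.** *On the uniform staggered (MAC) grid, with central or first-order upwind convection, SIMPLER follows the surface law.*

Let $\tilde v$ be the lowest-order Raviart–Thomas field with the given face velocities, and let $\tilde q$ be the piecewise constant pressure. We identify the unknowns with continuous multilinear functions $v,q$ on the grid of width $h/2$. Their values at a grid point are the averages of $\tilde v,\tilde q$ over the adjacent cells, except that $v=0$ on $\partial\Omega$. Then (H1) holds, and

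$$|v|_1^2\asymp h^{d-2}\sum_{i\sim l}(v_i-v_l)^2.$$

The sum runs over neighbouring unknowns of the same component, and a missing neighbour has the value zero. The viscous quadratic form is equivalent to this sum.

The central convection term is $\frac12\sum_lF_{il}(v_l-v_i)$, where $F_{il}=O(h^{d-1})$ are the fluxes of $\beta$ through the faces of the control volume. It is skew-symmetric because $F_{il}=-F_{li}$ and $\sum_lF_{il}=0$. Upwinding adds a diffusion term with nonnegative weights $O(h^{d-1})$. These facts give (H2).

Next, $b(v,q)=-(\operatorname{div}\tilde v,\tilde q)$, so

$$b(v,q)-(v,\nabla q)=(\operatorname{div}\tilde v,q-\tilde q)+(\tilde v-v,\nabla q)=O(h)|v|_1|q|_1.$$

The entry $(Gq)_i$ is $h^{d-1}$ times the pressure difference across face $i$. This gives (3.4), since nearby cells are joined by a chain of faces of bounded length.

Finally, let $q^k$ interpolate $e_k\cdot x$. Then $(Gq^k)_i=h^de_k\cdot\tau_i$. Away from the boundary, $Q_{ii}=h^{d-2}(2d\,\nu(x_i)+O(h))$. So (P) holds with $a=1/(2d\nu)$.

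**Example 4.2.** *For $Q_2$–$Q_1$ elements on a uniform grid, SIMPLER follows the volume law and MSIMPLER follows the surface law.*

Put $w_i=\int\varphi_i\asymp h^d$. The tensor Simpson rule integrates $\varphi_i\partial_kq$ exactly on each cell. If the $k$-th coordinate of $x_i$ is the midpoint of a grid interval, then $\partial_kq$ is continuous at $x_i$, and

$$
b(\varphi_ie_k,q)=w_i\,\partial_kq(x_i).\tag{4.1}
$$

Fix a cell and an interior vertex of it. Consider the $2^{d-1}$ nodes of the cell whose $k$-th coordinate is the midpoint and whose other coordinates are each the midpoint or that of the vertex. These nodes are interior, and they determine $\partial_kq$ on the cell. This proves the second inequality of (3.4).

In one dimension, the assembled quantities are as follows.

| | $h^{-1}\int\varphi$ | $h^{-1}\int\varphi^2$ | $h\int(\varphi')^2$ |
|---|---|---|---|
| vertex | $1/3$ | $4/15$ | $14/3$ |
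| midpoint | $2/3$ | $8/15$ | $16/3$ |

Let $s_i$ be the number of coordinates of $x_i$ that are of vertex type. Taking tensor products gives

$$\int\varphi_i^2=(4/5)^dw_i,\qquad
Q_{ii}=h^{-2}(4/5)^{d-1}w_i\,(8d+6s_i)\bigl(\nu(x_i)+O(h)\bigr).$$

For $D_{ii}=h^{-2}\int\varphi_i^2$, condition (P) holds with $q^k=e_k\cdot x$ and $a=(5/4)^d$.

For $D=\operatorname{diag}(Q)$, let $x_0$ be a cell centre and $x_\pm=x_0\pm\frac h2e_2$. Put

$$z=h^d\Bigl(\frac{\varphi_+}{w_+}-\frac{2\varphi_0}{w_0}+\frac{\varphi_-}{w_-}\Bigr)e_1.$$

On the cell, $\partial_1q$ is affine in the second variable. So (4.1) gives $G^Tz=0$. Since $s_0=0$ and $s_\pm=1$,

$$\mathfrak m(z)=12\,(4/5)^{d-1}\nu(x_0)\,e_1+O(h).$$

Bounded multiples of these vectors verify (F) with $e=e_1$.

**Example 4.3.** *For $P_2$–$P_1$ elements on a shape-regular, quasi-uniform simplicial mesh, every $D$ satisfying (H4) gives the volume law. For every positive diagonal $D$, whether or not it satisfies (H4),*

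$$
|\lambda_j|\gtrsim h^{-2}j^{-2/d},\qquad1\le j\le m,\tag{4.2}
$$

*with a constant independent of $D$.*

Let $E$ be an interior edge with unit tangent $t$ and midpoint basis function $\varphi_E$. As in [1], $\partial_tq$ is the same constant on all simplices containing $E$. So $b(\varphi_Et,q)=\partial_tq\int\varphi_E$, and $\int\varphi_E\asymp h^d$. The $d$ edges of a simplex at an interior vertex determine $\nabla q$ on it. This proves the second inequality of (3.4).

On a simplex, a vertex basis function has mean $(2-d)/((d+1)(d+2))$ and an edge basis function has mean $4/((d+1)(d+2))$. For an interior vertex $y$, the function

$$\psi_y=\varphi_y+\frac{d-2}{4d}\sum_{E\ni y}\varphi_E$$

therefore has mean zero on every simplex. Hence $\psi_ye_k\in\ker G^T$ for each $k$. Its coefficients are nonnegative, and the coefficient at $y$ is 1. Under (H4), $\mathfrak m(\psi_ye_1)=c_ye_1$ with $c_y\asymp1$, which proves (F).

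Now let $D$ be any positive diagonal matrix and let $g\in\mathcal G$. The identity $(\psi_ye_k)^TDg=0$ says that a convex combination of nodal values of the $k$-th component of $g$ is zero. So every component vanishes somewhere on the patch of simplices around $y$. These patches cover $\Omega$, and the inverse inequality gives $\|g\|\lesssim h|g|_1$ independently of $D$.

Apply (3.8) with the weight $h^{d-2}I$. It gives a $j$-dimensional space of pressures $f$ with mean zero and $|f|_1\lesssim j^{1/d}\|f\|$. Since $L$ is nonsingular, each such $f$ equals $\operatorname{div}_hg$ for a unique $g\in\mathcal G$. Then

$$\|f\|^2=-(g,\nabla f)\lesssim hj^{1/d}|g|_1\|f\|.$$

Now (3.7) and (3.23) prove (4.2).

## 5 Concluding remarks.

The eigenvalues left implicit in [11] have now been determined in modulus, up to constant factors, for the staggered grid and for two Taylor–Hood elements. On the staggered grid, SIMPLER lowers the spectral radius from the order $h^{-2}$ of SIMPLE to $h^{-1}$. No diagonal weight satisfying (H4) gives a lower order. For the two Taylor–Hood elements, SIMPLER and SIMPLE have the same order at every index. Using the mass diagonal restores the surface law for $Q_2$–$Q_1$, while no positive diagonal does so for $P_2$–$P_1$. By Remark 2.1, the same conclusions hold for the diagonally weighted LSC preconditioner.

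The constants depend on the domain, the viscosity and the wind, and the inner systems are assumed to be solved exactly. For schemes outside Proposition 3.2, we do not claim that (P) and (F) cover all cases. Since $\widetilde A$ is in general not normal, the estimates do not by themselves give GCR iteration counts.

## References

[1] M. Bercovier and O. Pironneau, Error estimates for finite element method solution of the Stokes problem in the primitive variables, Numer. Math., 33 (1979), pp. 211–224.

[2] D. Braess and P. Peisker, On the numerical solution of the biharmonic equation and the role of squaring matrices for preconditioning, IMA J. Numer. Anal., 6 (1986), pp. 393–404.

[3] B. E. J. Dahlberg, Weighted norm inequalities for the Lusin area integral and the nontangential maximal functions for functions harmonic in a Lipschitz domain, Studia Math., 67 (1980), pp. 297–314.

[4] H. C. Elman, Preconditioning for the steady-state Navier–Stokes equations with low viscosity, SIAM J. Sci. Comput., 20 (1999), pp. 1299–1316.

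[5] H. Elman, V. E. Howle, J. Shadid, R. Shuttleworth, and R. Tuminaro, Block preconditioners based on approximate commutators, SIAM J. Sci. Comput., 27 (2006), pp. 1651–1668.

[6] H. C. Elman, D. J. Silvester, and A. J. Wathen, Finite Elements and Fast Iterative Solvers, 2nd ed., Oxford University Press, Oxford, 2014.

[7] H. C. Elman and R. S. Tuminaro, Boundary conditions in approximate commutator preconditioners for the Navier–Stokes equations, Electron. Trans. Numer. Anal., 35 (2009), pp. 257–280.

[8] C. Greif, A BFBt preconditioner for double saddle-point systems, arXiv:2601.18520, 2026.

[9] M. Hansmann, Variation of discrete spectra for non-selfadjoint perturbations of selfadjoint operators, arXiv:1202.1118, 2012.

[10] D. S. Jerison and C. E. Kenig, The Neumann problem on Lipschitz domains, Bull. Amer. Math. Soc., 4 (1981), pp. 203–207.

[11] C. Li and C. Vuik, Some results on the eigenvalue analysis of a SIMPLER preconditioned matrix, Report 03-08, Delft University of Technology, 2003.

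[12] M. A. Olshanskii and Y. V. Vassilevski, Pressure Schur complement preconditioners for the discrete Oseen problem, SIAM J. Sci. Comput., 29 (2007), pp. 2686–2704.

[13] J. Rudi, G. Stadler, and O. Ghattas, Weighted BFBT preconditioner for Stokes flow problems with highly heterogeneous viscosity, arXiv:1607.03936, 2017.

[14] M. ur Rehman, C. Vuik, and G. Segal, SIMPLE-type preconditioners for the Oseen problem, Int. J. Numer. Methods Fluids, 61 (2009), pp. 432–452.

[15] G. Verchota, Layer potentials and regularity for the Dirichlet problem for Laplace's equation in Lipschitz domains, J. Funct. Anal., 59 (1984), pp. 572–611.

[16] R. Verfürth, Error estimates for a mixed finite element approximation of the Stokes equations, RAIRO Anal. Numér., 18 (1984), pp. 175–182.
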